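# Convergence of Prediction Sequences in $L^1_X$ for Reflexive $X$: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this note we give a short proof of the theorem of Papageorgiou and Kandilakis on prediction sequences [6, Theorem 4.1]. It concerns best $L^1$-approximations of a function, with values in a reflexive Banach space, by functions measurable with respect to a sub-$\sigma$-field. It says that when the functions and the $\sigma$-fields converge in $L^1_X$, the best approximations form a relatively weakly compact sequence, their weak limits solve the limit problem, and the errors converge. Existence of best approximations for real valued functions is due to Shintani and Ando [7]. Landers and Rogge [4] studied stability for real valued functions and monotone sequences of approximating lattices. For the theorem of [6] we know of no proof other than the original one.

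That proof rests on the Dunford–Pettis criterion in $L^1_X$ and on the uniform integrability of weakly compact sets. It also uses a convergence lemma for the pairing of $L^1_X$ with $L^\infty_{X^*}$, the Kuratowski–Mosco convergence of the approximating subspaces, a theorem of Tsukada [8], and an existence theorem adapted from [7]. We need none of these. Instead we divide each approximation by the square root of its majorant. This writes it as the product of a scalar factor that converges in $L^2$ and a vector factor that is bounded in $L^2_X$. The Cauchy–Schwarz inequality then lets us pass to the limit, both to get compactness and to get the measurability of the limit. Existence becomes a conclusion, and neither separability of the space nor completeness of the measure is used.

Three ideas are retained from [6], and are proved here where they occur. They are the comparison of $g$ with $\chi_{A^c}g$, the transfer of a conditional expectation to a test function, and the closing semicontinuity argument. Writing an integrable function as a product of two square integrable ones is classical. The link between convergence of $\sigma$-fields and weak convergence in $L^2$ is also known; see Alonso and Brambila-Paz [1] and Vidmar [9, Remark 4.5]. Our contribution is the choice of factorization that replaces the tools listed above.

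Section 2 contains the whole proof. The other two sections are complements. In Section 3 we use the same lemma to recover the other theorem of [6], on dominated convergence of set valued integrals in separable reflexive spaces. In Section 4 we show, by a separate estimate, that the errors converge even if the space is not reflexive.

We now fix the notation. Let $(\Omega,\Sigma,\mu)$ be a probability space and $X\neq\{0\}$ a Banach space. For $g:\Omega\to X$, we write $|g|$ for the function $\omega\mapsto\|g(\omega)\|$. Integrals are taken with respect to $\mu$. For a sub-$\sigma$-field $\Sigma_0$ and $f\in L^1_X$, set

$$d_{\Sigma_0}(f)=\inf_{g\in L^1_X(\Sigma_0)}\|f-g\|_1,\qquad P_{\Sigma_0}(f)=\{g\in L^1_X(\Sigma_0):\|f-g\|_1=d_{\Sigma_0}(f)\}.$$

The conditional expectation $E=E^{\Sigma_0}$ projects $L^1_X$ onto $L^1_X(\Sigma_0)$. It satisfies $|Eg|\le E|g|$, and $\int_\Omega a\,Eg=\int_\Omega (Ea)\,g$ for scalar $a\in L^\infty$.

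Given sub-$\sigma$-fields $\Sigma_n$, $1\le n\le\infty$, put $E_n=E^{\Sigma_n}$. As in [6], $\Sigma_n\to^{L^1_X}\Sigma_\infty$ means that $\|E_nf-E_\infty f\|_1\to0$ for all $f\in L^1_X$. Multiplying by a fixed nonzero vector, we see that the same then holds for scalar functions.

Besides elementary facts on integration and weak convergence, we use two textbook results.

(A) If $X$ is reflexive, then so is $L^2_X$ (Diestel and Uhl [2, Section IV.1]). Thus bounded sequences in $L^2_X$ have weakly convergent subsequences.

(B) A subset of a Banach space is relatively weakly compact if and only if every sequence in it has a weakly convergent subsequence (Eberlein–Šmulian).

Neither adds to the prerequisites of [6]. That paper uses (B), as well as the duality theorem for Bochner spaces, of which (A) is a corollary.

## 2. Prediction Sequences in $L^1_X$

We begin with an observation on products:

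$$a_n\to a\ \text{in } L^2\quad\text{and}\quad v_n\to^w v\ \text{in } L^2_X\quad\Longrightarrow\quad a_nv_n\to^w av\ \text{in } L^1_X.\tag{$*$}$$

Indeed, $\|(a_n-a)v_n\|_1\le\|a_n-a\|_2\|v_n\|_2\to0$. Also $av_n\to^w av$, because multiplication by $a$ is a bounded linear map from $L^2_X$ to $L^1_X$.

Throughout this section assume that $X$ is reflexive. Our only lemma consists of two applications of $(*)$.

**Lemma 2.1.** *Let $\Sigma_n\to^{L^1_X}\Sigma_\infty$ and $0\le\phi_n\to\phi$ in $L^1$. If $g_n\in L^1_X(\Sigma_n)$ and $|g_n|\le E_n\phi_n$ $\mu$-a.e., then every subsequence of $\{g_n\}_{n\ge1}$ has a further subsequence converging weakly in $L^1_X$ to an element of $L^1_X(\Sigma_\infty)$.*

*Proof.* Put $u_n=(E_n\phi_n)^{1/2}$ and $u=(E_\infty\phi)^{1/2}$. Since $(\sqrt s-\sqrt t)^2\le|s-t|$, we have

$$\|u_n-u\|_2^2\le\|\phi_n-\phi\|_1+\|E_n\phi-E_\infty\phi\|_1\to0 .$$

Write $g_n=u_nv_n$, with $v_n=0$ where $u_n=0$. Then $v_n$ is $\Sigma_n$-measurable and $|v_n|\le u_n$. By (A), any subsequence has a further subsequence along which $v_n\to^w v$ in $L^2_X$. Along it, $(*)$ gives $g_n\to^w uv$ in $L^1_X$.

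Now let $A\in\Sigma$. The functions $E_n\chi_A$ take values in $[0,1]$ and converge to $E_\infty\chi_A$ in $L^1$, hence in $L^2$. Using $(*)$ again, and taking weak limits in $X$ along the same subsequence, we get

$$\int_A v=\lim\int_A v_n=\lim\int_\Omega(E_n\chi_A)\,v_n=\int_\Omega(E_\infty\chi_A)\,v=\int_A E_\infty v .$$

So $v=E_\infty v$, and therefore $uv\in L^1_X(\Sigma_\infty)$. Q.E.D.

The next statement is Theorem 4.1 of [6], together with the existence of best approximations.

**Theorem 2.1.** *Let $X$ be reflexive, $\Sigma_n\to^{L^1_X}\Sigma_\infty$, and $f_n\to f$ in $L^1_X$. Then the sets $P_{\Sigma_n}(f_n)$ are nonempty, and every sequence $g_n\in P_{\Sigma_n}(f_n)$ is relatively weakly compact in $L^1_X$. The weak limits of its subsequences belong to $P_{\Sigma_\infty}(f)$, and $d_{\Sigma_n}(f_n)\to d_{\Sigma_\infty}(f)$.*

*Proof.* Write $d_n=d_{\Sigma_n}(f_n)$, $d=d_{\Sigma_\infty}(f)$, and

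$$K_n=\{g\in L^1_X(\Sigma_n):|g|\le 2E_n|f_n|\ \ \mu\text{-a.e.}\}.$$

If $g\in L^1_X(\Sigma_n)\setminus K_n$, then the set $A=\{|g|>2E_n|f_n|\}\in\Sigma_n$ has positive measure. The function $\chi_{A^c}g\in K_n$ is then a strictly better approximation than $g$, because

$$\|f_n-g\|_1-\|f_n-\chi_{A^c}g\|_1=\int_A(|f_n-g|-|f_n|)\ge\int_A(|g|-2|f_n|)=\int_A(|g|-2E_n|f_n|)>0 .$$

Hence there are sequences satisfying

$$g_n\in K_n,\qquad\|f_n-g_n\|_1\le d_n+1/n,$$

and every sequence of best approximations is among them. Fix any such sequence. By Lemma 2.1, with $\phi_n=2|f_n|$, and by (B), it is relatively weakly compact and its weak subsequential limits lie in $L^1_X(\Sigma_\infty)$.

For each $h\in L^1_X(\Sigma_\infty)$ we have $d_n\le\|f_n-E_nh\|_1\to\|f-h\|_1$. Thus $\limsup_n d_n\le d$. So whenever $g_{n_k}\to^w g$, weak lower semicontinuity of the norm gives

$$d\le\|f-g\|_1\le\liminf_{k}\|f_{n_k}-g_{n_k}\|_1=\liminf_k d_{n_k}\le\limsup_n d_n\le d .$$

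Equality holds throughout, so $g\in P_{\Sigma_\infty}(f)$. By the lemma we may extract $\{n_k\}$ from a subsequence along which $d_n$ tends to $\liminf_n d_n$. The same line then shows that $d_n\to d$.

In particular, $P_{\Sigma_\infty}(f)\ne\emptyset$. Applied to constant sequences of $\sigma$-fields and functions, this shows that each $P_{\Sigma_n}(f_n)$ is nonempty. Q.E.D.

## 3. Convergence of Set Valued Integrals

When all the $\sigma$-fields equal $\Sigma$, Lemma 2.1 supplies the compactness needed for Theorem 3.1 of [6]. The remaining argument examines the pointwise behavior of a weakly convergent sequence of selectors. This approach is known (see Papageorgiou [5] and Yannelis [10]), and we include it only for completeness.

For subsets of a Banach space, $C_n\to^{K-M}C$ means two things: each point of $C$ is a norm limit of points $x_n\in C_n$, and each weak limit of points $x_k\in C_{n_k}$, $n_1<n_2<\cdots$, belongs to $C$.

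Assume that $X$ is real, separable and reflexive. The measure may be any finite one, since it can be normalized. Let $F_n,F$ be measurable multifunctions with nonempty, closed, convex values. So each is the pointwise closure of a sequence of measurable selectors (a Castaing representation). Write $S^1_F$ for the set of integrable selectors of $F$, and put $\int_\Omega F=\{\int_\Omega f:f\in S^1_F\}$.

**Theorem 3.1** [6]. *If $\sup_{x\in F_n(\omega)}\|x\|\le\phi(\omega)$ $\mu$-a.e. for all $n$, with $\phi\in L^1$, and $F_n(\omega)\to^{K-M}F(\omega)$ $\mu$-a.e., then $S^1_{F_n}\to^{K-M}S^1_F$ and $\int_\Omega F_n\to^{K-M}\int_\Omega F$.*

*Proof.* Note that $F$ is also bounded by $\phi$. Let $f\in S^1_F$. For each $\omega$, let $f_n(\omega)$ be the value of the first member of a Castaing representation of $F_n$ whose distance from $f(\omega)$ is less than $\operatorname{dist}(f(\omega),F_n(\omega))+1/n$. Then $f_n\in S^1_{F_n}$ and $f_n\to f$ $\mu$-a.e. By dominated convergence $f_n\to f$ in $L^1_X$, and so $\int_\Omega f_n\to\int_\Omega f$. This proves the first half of both assertions.

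Next let $g_k\in S^1_{F_{n_k}}$ and $g_k\to^w g$. For $x^*\in X^*$, put $\sigma(\omega,x^*)=\sup_{y\in F(\omega)}(x^*,y)$. For almost all $\omega$, the sequence $g_k(\omega)$ is bounded and its weak subsequential limits lie in $F(\omega)$. By reflexivity, $\limsup_k(x^*,g_k(\omega))\le\sigma(\omega,x^*)$. Fatou's lemma now gives

$$\int_A(x^*,g)=\lim_k\int_A(x^*,g_k)\le\int_A\sigma(\cdot,x^*),\qquad A\in\Sigma .$$

Hence $(x^*,g(\omega))\le\sigma(\omega,x^*)$ $\mu$-a.e. Both sides are continuous in $x^*$ and $X^*$ is separable, so one null set serves for all $x^*$. By the separation theorem, $g\in S^1_F$.

Finally, suppose that $g_k\in S^1_{F_{n_k}}$ and $\int_\Omega g_k\to^w x$. Lemma 2.1, with $\Sigma_n=\Sigma$ and $\phi_n=\phi$, gives a subsequence converging weakly to some $g$. We have just seen that $g\in S^1_F$. So $x=\int_\Omega g\in\int_\Omega F$. Q.E.D.

## 4. Convergence of the Errors without Reflexivity

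The last assertion of Theorem 2.1 also has a proof that uses no compactness. The subtraction of $|g|$ below resembles the normalization used to define medians in a Banach space (Kemperman [3]). Here $X$ is any nonzero Banach space.

**Proposition 4.1.** *If $\Sigma_n\to^{L^1_X}\Sigma_\infty$ and $f_n\to f$ in $L^1_X$, then $d_{\Sigma_n}(f_n)\to d_{\Sigma_\infty}(f)$.*

*Proof.* Distance functions are $1$-Lipschitz and simple functions are dense. So we may assume that $f_n=f=\sum_{i=1}^m x_i\chi_{A_i}$, where the sets $A_i\in\Sigma$ partition $\Omega$.

Let $\Sigma',\Sigma''$ be sub-$\sigma$-fields, and put $p_i=E^{\Sigma'}\chi_{A_i}$ and $q_i=E^{\Sigma''}\chi_{A_i}$. For $g\in L^1_X(\Sigma')$ we have

$$\|f-g\|_1=\sum_i\int_\Omega p_i|x_i-g|$$

and

$$\|f-E^{\Sigma''}g\|_1\le\sum_i\int_{A_i}E^{\Sigma''}|x_i-g|=\sum_i\int_\Omega q_i|x_i-g| .$$

Since $\sum_i(q_i-p_i)=0$, it follows that

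$$d_{\Sigma''}(f)-\|f-g\|_1\le\sum_i\int_\Omega(q_i-p_i)\,(|x_i-g|-|g|)\le\sum_i\|x_i\|\,\|q_i-p_i\|_1 .$$

Take the supremum over $g$, and then interchange the two $\sigma$-fields. For the pair $\Sigma_n,\Sigma_\infty$ this yields

$$|d_{\Sigma_n}(f)-d_{\Sigma_\infty}(f)|\le\sum_{i=1}^m\|x_i\|\,\|E_n\chi_{A_i}-E_\infty\chi_{A_i}\|_1\to0 .$$

Q.E.D.

## References

1. A. Alonso and F. Brambila-Paz, $L^p$-continuity of conditional expectations, *J. Math. Anal. Appl.* **221** (1998), 161–176.
2. J. Diestel and J. J. Uhl, "Vector Measures," Math. Surveys, Vol. 15, Amer. Math. Soc., Providence, R.I., 1977.
3. J. H. B. Kemperman, The median of a finite measure on a Banach space, *in* "Statistical Data Analysis Based on the $L_1$-Norm and Related Methods" (Y. Dodge, Ed.), pp. 217–230, North-Holland, Amsterdam, 1987.
4. D. Landers and L. Rogge, Continuity of best approximants, *Proc. Amer. Math. Soc.* **83** (1981), 683–689.
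5. N. S. Papageorgiou, Convergence theorems for Banach space valued integrable multifunctions, *Internat. J. Math. Math. Sci.* **10** (1987), 433–442.
6. N. S. Papageorgiou and D. A. Kandilakis, Convergence in approximation and nonsmooth analysis, *J. Approx. Theory* **49** (1987), 41–54.
7. T. Shintani and T. Ando, Best approximants in $L^1$ space, *Z. Wahrsch. Verw. Gebiete* **33** (1975), 33–39.
8. M. Tsukada, Convergence of best approximations in a smooth Banach space, *J. Approx. Theory* **40** (1984), 301–309.
9. M. Vidmar, A couple of remarks on the convergence of $\sigma$-fields on probability spaces, arXiv:1606.02848.
10. N. C. Yannelis, Weak sequential convergence in $L_p(\mu,X)$, *J. Math. Anal. Appl.* **141** (1989), 72–83.
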